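# Exact Growth Limits for Sieve Estimators in Semimartingale Regression with External Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

McKeague (1986b) studied the asymptotic normality of integrated sieve estimators in a semimartingale regression model, using $n$ replicates and a sieve of dimension $d_n=o(n^{1/2})$. We find exactly how far this growth condition can be relaxed when the covariates are external, the noise has a bounded variance rate and the approximation error is negligible. Suppose that the covariates have second moment matrices bounded above and below, and kurtosis at most $\kappa$ in every direction. Put $\theta=1-1/\kappa$. For $\kappa$ above its least possible value, asymptotic normality holds in all such models if and only if $d_n=O(\theta^{-n})$ for the Walsh sieve, and if and only if $d_n=O(n\theta^{-n})$ for the Fourier sieve. It holds for all complete orthonormal systems if and only if $d_n=o(\theta^{-n})$. Beyond each limit we construct a fixed model in which the estimator is not even bounded in probability.

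*Key words and phrases:* method of sieves, semimartingale regression, least eigenvalue, Remez inequality, Walsh functions.

## 1. Introduction

Consider $n$ independent replicates of the model

$$X(t)=X(0)+\int_0^t\alpha(s)'Y(s)\,ds+M(t),\qquad t\in[0,1].\tag{1.1}$$

Here $Y$ is a vector of $p$ covariate processes, $\alpha$ is an unknown deterministic function and $M$ is a square integrable martingale. McKeague (1986a) estimated $\alpha$ by least squares over the first $d_n$ terms of an orthonormal expansion. Call this estimator $\hat\alpha^{(n)}$, and put

$$\hat A^{(n)}(t)=\int_0^t\hat\alpha^{(n)}(s)\,ds,\qquad A(t)=\int_0^t\alpha(s)\,ds.$$

McKeague (1986b, Corollaries 2.4 and 2.7) obtained a Gaussian limit for $\sqrt n(\hat A^{(n)}-A)$ when $d_n=o(n^{1/2})$ and the sieve approximates $\alpha$ to within $o(n^{-1/2})$. These two demands can conflict. For $\alpha(t)=t$ they cannot both be met by either of his two sieves, the Fourier and the Walsh.

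We determine the exact range of $d_n$ for *external* covariates, meaning that $M$ remains a martingale when the whole path of $Y$ is known. We also assume that $d\langle M\rangle/dt$ is bounded. Examples are Wiener noise independent of the covariates, and point processes that are Poisson given the covariates and have bounded intensity. Let $\kappa$ bound the kurtosis of the covariates and put $\theta=1-1/\kappa$. Under the assumptions of section 2, the following conditions are necessary and sufficient for the Gaussian limit to hold in every model.

| Sieve | Growth condition |
|---|---|
| All complete orthonormal systems | $d_n=o(\theta^{-n})$ |
| Walsh | $d_n=O(\theta^{-n})$ |
| Fourier | $d_n=O(n\theta^{-n})$ |

The conditions do not depend on $p$. They follow from a criterion that is also best possible: the inverse of the empirical Gram matrix, which McKeague shows to be bounded in probability, need only be $O_p(\theta^{-n})$.

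In ordinary series regression, Newey's (1997) condition $d_n^2=o(n)$ was weakened to $d_n\log d_n=o(n)$ for bounded bases by Belloni et al. (2015). For replicated diffusions, risk bounds for projection estimators are given by Comte and Genon-Catalot (2020) and Comte and Marie (2025). These analyses keep the empirical Gram matrix close to its mean, which need not happen in our range.

The closest earlier result known to us concerns random matrices. When $p=1$, $EY^2=1$ and $Y^2\le\kappa$, the matrix Chernoff inequality of Ahlswede and Winter (2002) bounds the probability of a singular Gram matrix by $d_n\theta^n$. Coupon collecting shows that such bounds need a dimension factor (see Tropp, 2012), and our examples use that idea. The use of fourth moments and small ball probabilities to control least eigenvalues is familiar from Koltchinskii and Mendelson (2015) and Oliveira (2016). To obtain the exact conditions above we need three further steps. These are a tail bound of the exact order $\theta^n$ for every $p$ under fourth moments alone, an improvement from $O_p(\theta^n)$ to $o_p(\theta^n)$ for the amount of time at which a fixed design is nearly singular, and a limit theorem that tolerates exponentially small eigenvalues.

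McKeague assumes neither external covariates nor a bounded variance rate. Feedback from the noise to the covariates is known to bias least squares with many regressors (Mikusheva and Sølvsten, 2023). Apart from Corollary 2.4, which allows delayed feedback, we make no claim about that case.

Section 2 gives the limit theorems and section 3 the examples. The proofs are in section 4 and its appendix.

## 2. Asymptotic distributions

Let $(X_i,Y_i,M_i)$, $i=1,\dots,n$, be the replicates, defined on a product space with the product filtration. Write

$$K(t)=EY(t)Y(t)',\qquad \hat K(t)=\frac1n\sum_{i=1}^nY_i(t)Y_i(t)'.$$

For each $j\le p$ fix a complete orthonormal system $(\phi_{jr},r\ge1)$ in $L^2[0,1]$. Let $V_n$ be the space of vector functions whose $j$th component is in the span of $\phi_{j1},\dots,\phi_{jd_n}$. Throughout, $d_n\to\infty$. The estimator $\hat\alpha^{(n)}\in V_n$ solves

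$$\int_0^1q'\hat K\hat\alpha^{(n)}dt=\frac1n\sum_{i=1}^n\int_0^1q'Y_i\,dX_i,\qquad q\in V_n.\tag{2.1}$$

The least eigenvalue of the Gram matrix of these equations is

$$\lambda_n=\min\Big\{\int_0^1q'\hat Kq\,dt:\ q\in V_n,\ \int_0^1|q|^2dt=1\Big\}.$$

If $\lambda_n=0$, any generalized inverse may be used. Let $\alpha^{\{n\}}$ be the $L^2(dt)$ projection of $\alpha$ onto $V_n$. We use the following assumptions, in which $c_0$ and $C_0$ are positive constants.

**(E1)** $M$ is an $(\mathcal F_t)$-martingale with $d\langle M\rangle_t\le C_0\,dt$, and $Y$ is $\mathcal B[0,1]\otimes\mathcal F_0$-measurable.

**(E2)** $c_0I\le K(t)\le C_0I$ for all $t$.

**(E3)** $E(v'Y(t))^4\le\kappa\,(v'K(t)v)^2$ for all $t$ and all $v\in\mathbb R^p$.

**(S2)** $\alpha$ is square integrable and $n\int_0^1|\alpha-\alpha^{\{n\}}|^2dt\to0$.

Condition (S2) is McKeague's, and his (A2)–(A4) imply (E2) and (E3) for some $\kappa$. Averaging (E3) over a sphere shows that $\kappa\ge3p/(p+2)$. We fix

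$$\kappa>\frac{3p}{p+2},\qquad \theta=1-\frac1\kappa .$$

Let $m$ be a continuous centered Gaussian martingale in $\mathbb R^p$ with

$$Em(t)m(t)'=E\int_0^tK^{-1}YY'K^{-1}\,d\langle M\rangle .$$

For $p\ge2$ this covariance includes cross terms that are absent from formula (2.6) of McKeague (1986b).

**Theorem 2.1.** *Suppose that (E1)–(E3) and (S2) hold, and that*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P(\lambda_n<\delta\theta^n)=0.\tag{2.2}$$

*Then for every $h\in L^2([0,1],\mathbb R^p)$,*

$$\sqrt n\int_0^1h'(\hat\alpha^{(n)}-\alpha)\,dt=\frac1{\sqrt n}\sum_{i=1}^n\int_0^1h'K^{-1}Y_i\,dM_i+o_p(1).\tag{2.3}$$

*In particular, the finite dimensional distributions of $\sqrt n(\hat A^{(n)}-A)$ converge to those of $m$. If $M$ is continuous, the convergence holds in $C[0,1]^p$.*

The *Fourier sieve* uses $1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t,\dots$ for every component. The *Walsh sieve* uses the Walsh functions in Paley's order, starting with the constant. These take the values $\pm1$, and the first $2^r$ of them span the functions that are constant on the dyadic intervals of length $2^{-r}$.

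**Theorem 2.2.** *Under (E2) and (E3), condition (2.2) holds in each of the following cases:*

*(a) the orthonormal systems are arbitrary and $d_n=o(\theta^{-n})$;*

*(b) the systems are uniformly bounded, as for the Walsh sieve, and $d_n=O(\theta^{-n})$;*

*(c) the Fourier sieve is used and $d_n=O(n\theta^{-n})$.*

With $d_n$ growing exponentially, (S2) holds as soon as the $L^2$ error of the $d$-term expansion of $\alpha$ is $o((\log d)^{-1/2})$. For both sieves this includes all step functions and all functions that are Lipschitz of some positive order.

**Corollary 2.3.** *Suppose that (E1)–(E3) and (S2) hold, the covariates have paths in $D[0,1]$, and $E\sup_t|Y(t)|^2<\infty$. Then the conclusions of Theorem 2.1 hold for every sieve and every $d_n\to\infty$.*

**Corollary 2.4.** *Use the Walsh sieve, with $d_n=O(\theta^{-n})$ a power of 2. Assume (E1)–(E3) and (S2), but replace the measurability condition in (E1) by the following: for some $\Delta>0$ and every $t$, the restriction of $Y$ to $[0,(t+\Delta)\wedge1]$ is $\mathcal B\otimes\mathcal F_t$-measurable. Then the conclusions of Theorem 2.1 hold.*

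The same range of dimensions is available for the smoothed estimator

$$\tilde\alpha_j^{(n)}(t)=\frac1{b_n}\int_0^1w\Big(\frac{t-s}{b_n}\Big)\hat\alpha_j^{(n)}(s)\,ds .$$

Here $b_n\to0$, and the kernel $w$ is bounded, symmetric, supported in $[-1,1]$ and has integral 1.

**Corollary 2.5.** *Under the conditions of Theorem 2.1, if $\alpha_j$ has a Lipschitz derivative near $t\in(0,1)$, then*

$$\tilde\alpha_j^{(n)}(t)-\alpha_j(t)=O_p\big(b_n^2+(nb_n)^{-1/2}\big).$$

The choice $b_n=n^{-1/5}$ gives the usual rate $n^{-2/5}$. The rates in Theorem 3.1 of McKeague (1986b) are slower than $n^{-1/3}$.

## 3. Failure for larger sieves

Call a model *elementary* if $\alpha=0$, $M$ is a standard Wiener process independent of $Y$, $Y$ is bounded, $K(t)\equiv I$, and (E3) holds. We put the whole path of $Y$ into $\mathcal F_0$. An elementary model then satisfies (E1)–(E3), and it satisfies (S2) for every sieve. The models below do not change with $n$.

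**Theorem 3.1.** *Let $p\ge1$ and $\kappa>3p/(p+2)$.*

*(a) If $\limsup d_n\theta^n>0$, there are a complete orthonormal system and an elementary model for which $\hat A_1^{(n)}(1)$ is not bounded in probability.*

*(b) If the Walsh sieve is used and $\limsup d_n\theta^n=\infty$, there is an elementary model in which $|\hat A_1^{(n)}(1)|\to\infty$ in probability along a subsequence.*

*(c) The conclusion of (b) holds for the Fourier sieve if $\limsup d_n\theta^n/n=\infty$.*

*In each model the Gram matrix is almost surely invertible for all $n\ge p$.*

Theorems 2.1, 2.2 and 3.1 together give the three equivalences of section 1. The failure does not come from the choice of a generalized inverse. There is also no intermediate range of dimensions in which consistency holds throughout the class while asymptotic normality fails.

The covariates in the examples are step functions on every interval $[\delta,1]$, with jumps accumulating at 0. McKeague's (A1)–(A5) allow this. By Corollary 2.3, some irregularity of this kind is unavoidable.

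The eigenvalue condition cannot be weakened either.

**Theorem 3.2.** *Let $p=1$, $\kappa>1$ and $0<L_n\uparrow\infty$. There are an elementary model and a Walsh sieve such that $\lambda_n\ge\theta^n/L_n$ surely for all large $n$, while $\sqrt n\,|\hat A^{(n)}(1)|\to\infty$ in probability along a subsequence.*

## 4. Proofs of Theorems

**Notation.** The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $t$. The Lebesgue measure of $B$ is $|B|$, and $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$. Put

$$\langle f,g\rangle=\int_0^1f'g\,dt,\qquad \langle f,g\rangle_n=\int_0^1f'\hat Kg\,dt,$$

with corresponding seminorms $\|\cdot\|$ and $\|\cdot\|_n$. When $\lambda_n>0$, let $u_f\in V_n$ satisfy $\langle u_f,q\rangle_n=\langle f,q\rangle$ for all $q\in V_n$, and write

$$\|f\|_*=\|u_f\|_n=\sup_{0\ne q\in V_n}\frac{\langle f,q\rangle}{\|q\|_n}.\tag{4.1}$$

Let $W_n(f)=n^{-1/2}\sum_i\int_0^1f'Y_i\,dM_i$. The $M_i$ are orthogonal martingales. So (E1) gives, for $\mathcal F_0$-measurable random functions $f$,

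$$E[W_n(f)^2\mid\mathcal F_0]\le C_0\|f\|_n^2.\tag{4.2}$$

Finally put $Z(t)=K(t)^{-1/2}Y(t)$ and $S_n(t)=n^{-1}\sum_iZ_i(t)Z_i(t)'$. Let $s_n(t)$ be the least eigenvalue of $S_n(t)$, and define the set of nearly singular times

$$B_n=\{t:s_n(t)\le n^{-4p}\}.$$

The first two lemmas are proved in the appendix.

**Lemma 4.1.** *Under (E2) and (E3), uniformly in $t$:*

*(i) $E\|S_n(t)-I\|_{\rm op}^2\le C/n$;*

*(ii) $P(s_n(t)<1/2)\le Ce^{-cn}$;*

*(iii) $P(t\in B_n)\le C\theta^n$.*

**Lemma 4.2.** *Let $\gamma>3p/(p+2)$. There is a random vector $\xi\in\mathbb R^p$ with $E\xi\xi'=I$, with $E(v'\xi)^4\le\gamma$ for all unit vectors $v$, and with $P(\xi_1=0)=1-1/\gamma$. It is bounded, uniformly for $\gamma$ in compact subsets of $(3p/(p+2),\infty)$.*

The next lemma uses the fact that the model is fixed. It accounts for the difference between $o$ and $O$ in Theorem 2.2.

**Lemma 4.3.** *Assume (E2) and (E3). If $(g_n)$ is a uniformly integrable sequence of nonnegative deterministic functions on $[0,1]$, then $\int_{B_n}g_n\,dt=o_p(\theta^n)$.*

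*Proof.* Put $\psi(x)=\min(x^2,1)$ and $\beta=1/(32\kappa)$. For unit $v$, the Paley–Zygmund inequality gives

$$E\psi(v'Z(t))\ge\tfrac12P\big((v'Z(t))^2\ge\tfrac12\big)\ge4\beta .$$

Choose $0<\eta<\beta$ with $(e\eta/\beta)^\beta\le\theta/2$, and let $\tau>0$. Approximate $Z$ in $L^2(dt\times P)$ by a process $\bar Z$ that is constant in $t$ on each set of a finite deterministic partition. We can arrange that

$$D(t)=\min(2|Z(t)-\bar Z(t)|,1)$$

has mean at most $\eta$ for all $t$ in a set $J$ with $|J^c|\le\tau$.

Let $\Omega_n'$ be the event that

$$\Big|\frac1n\sum_i\psi(v'\bar Z_i(t))-E\psi(v'\bar Z(t))\Big|\le\beta\quad\text{for all }t\text{ and all unit }v.$$

Only finitely many random vectors $\bar Z(t)$ occur, $\psi$ is bounded and continuous, and the sphere is compact. The uniform law of large numbers therefore gives $P(\Omega_n')\to1$.

Since $|\psi(v'Z)-\psi(v'\bar Z)|\le D$, on $\Omega_n'$ we have for $t\in J$

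$$s_n(t)\ge4\beta-\eta-\beta-\frac1n\sum_iD_i(t)\ge2\beta-\frac1n\sum_iD_i(t).$$

For large $n$, such a $t$ can belong to $B_n$ only if $\sum_iD_i(t)\ge\beta n$. By Chernoff's inequality this has probability at most $(e\eta/\beta)^{\beta n}\le(\theta/2)^n$. Using Lemma 4.1(iii) on $J^c$, we obtain

$$\theta^{-n}E\Big[1_{\Omega_n'}\int_{B_n}g_n\Big]\le2^{-n}\int_0^1g_n+C\int_{J^c}g_n,$$

where $C$ does not depend on $\tau$. Let $n\to\infty$ and then $\tau\to0$. □

**Proof of Theorem 2.1.** Fix $\delta>0$. By (2.2) it suffices to work on the event $\Omega_n=\{\lambda_n\ge\delta\theta^n\}$, which belongs to $\mathcal F_0$. Constants may depend on $\delta$. Put

$$\varepsilon_n=\frac{\delta\theta^n}{C_0},\qquad \Gamma_n(t)=\frac{1\{s_n(t)<1/2\}}{s_n(t)+\varepsilon_n}.$$

Then $\Gamma_n\le\varepsilon_n^{-1}1_{B_n}+n^{4p}1\{s_n<1/2\}$. By Lemmas 4.1 and 4.3,

$$\sup_{n,t}E\Gamma_n(t)<\infty,\qquad \int_0^1g_n\Gamma_n\,dt\xrightarrow{p}0\tag{4.3}$$

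for every sequence $(g_n)$ as in Lemma 4.3.

On $\Omega_n$, every $q\in V_n$ satisfies $2\|q\|_n^2\ge\int q'(\hat K+\varepsilon_nK)q\,dt$. By (4.1) and the Cauchy–Schwarz inequality,

$$\|f\|_*^2\le2\int_0^1f'K^{-1/2}(S_n+\varepsilon_nI)^{-1}K^{-1/2}f\,dt .$$

The sieve does not appear on the right side. Separating the eigenvalues of $S_n$ below $1/2$ from the others gives

$$(S_n+\varepsilon_nI)^{-1}\le(2+\Gamma_n)I,\qquad (S_n-I)^2(S_n+\varepsilon_nI)^{-1}\le2(S_n-I)^2+\Gamma_nI .$$

Consequently

$$\|f\|_*^2\le C\int_0^1|f|^2(1+\Gamma_n)\,dt,\tag{4.4}$$

$$\|(\hat K-K)f\|_*^2\le C\int_0^1|f|^2\big(\|S_n-I\|_{\rm op}^2+\Gamma_n\big)\,dt.\tag{4.5}$$

Write $r_n=\alpha-\alpha^{\{n\}}$. Taking $q=u_h$ in (2.1) gives

$$\sqrt n\,\langle h,\hat\alpha^{(n)}-\alpha\rangle=W_n(u_h)+\sqrt n\big(\langle u_h,r_n\rangle_n-\langle h,r_n\rangle\big).\tag{4.6}$$

We have $E\|r_n\|_n^2\le C_0\|r_n\|^2=o(1/n)$. So the last term in (4.6) is at most

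$$(\|h\|_*+\|h\|)\,o_p(1)\tag{4.7}$$

in absolute value, where the $o_p(1)$ factor does not depend on $h$. For fixed $h$ it is negligible, by (4.3) and (4.4).

Let $H=K^{-1}h$, and let $H_n$ be the $L^2(dt)$ projection of $H$ onto $V_n$. Then $H_n\to H$ in $L^2$, so $(|H_n|^2)$ is uniformly integrable. By (4.3)–(4.5) and Lemma 4.1(i),

$$\|u_h-H_n\|_n=\|h-\hat KH_n\|_*\le\|K(H-H_n)\|_*+\|(\hat K-K)H_n\|_*\xrightarrow{p}0 .$$

Also $E\|H_n-H\|_n^2\to0$. Now (4.2) shows that $W_n(u_h)-W_n(H)\to0$ in probability, which proves (2.3). The ordinary central limit theorem and the Cramér–Wold device give the finite dimensional convergence.

Suppose that $M$ is continuous, and fix $j$. Put

$$h_t=e_j1_{[0,t]},\qquad N_n(t)=W_n(u_{h_t}),\qquad F_n(t)=t+\int_0^t\Gamma_n\,ds .$$

The process $N_n$ is continuous because $t\mapsto u_{h_t}$ is a continuous curve in $V_n$. By (4.4), $\|h_t-h_s\|_*^2\le C|F_n(t)-F_n(s)|$, and by (4.3), $\int_0^1\Gamma_n\to0$ in probability. Hence (4.7) is negligible uniformly over the $h_t$, and it remains to prove that $N_n$ is tight.

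The Burkholder–Davis–Gundy inequality and (E1) give

$$E[(N_n(t)-N_n(s))^4\mid\mathcal F_0]\le C(F_n(t)-F_n(s))^2 .$$

The function $F_n$ is $\mathcal F_0$-measurable, continuous and strictly increasing. For $x\in[0,2]$ define $\tilde N_n(x)=N_n(F_n^{-1}(x\wedge F_n(1)))$ on $\Omega_n\cap\{F_n(1)\le2\}$, and $\tilde N_n=0$ elsewhere. Then

$$E(\tilde N_n(x)-\tilde N_n(y))^4\le C(x-y)^2 ,$$

so $(\tilde N_n)$ is tight in $C[0,2]$ (Billingsley, 1968, Theorem 12.3). On the event just used, the modulus of continuity of $N_n$ at $\eta$ is at most that of $\tilde N_n$ at $\eta+\int_0^1\Gamma_n$. Tightness of $N_n$ follows. □

**Proof of Theorem 2.2.** For $q\in V_n$,

$$\|q\|_n^2\ge c_0n^{-4p}\int_{B_n^c}|q|^2dt.\tag{4.8}$$

Put $\Phi_n=\sum_{j\le p}\sum_{r\le d_n}\phi_{jr}^2$, so that $|q(t)|^2\le\|q\|^2\Phi_n(t)$. In case (a), Lemma 4.1(iii) gives

$$E\int_{B_n}\Phi_n\,dt\le Cpd_n\theta^n\to0 .$$

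In case (b), Lemma 4.3 gives $\int_{B_n}\Phi_n\le Cd_n|B_n|=o_p(1)$. In both cases (4.8) shows that $\lambda_n\ge c_0n^{-4p}/2$ with probability tending to 1.

For (c) we use the trigonometric Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.2). It states that there is an absolute constant $C_1$ with the following property. If $f$ is a real trigonometric polynomial of period 1 and degree at most $d$, and $|f|\le1$ outside a subset of $[0,1]$ of measure at most $s\le1/4$, then $\sup|f|\le e^{C_1ds}$.

Let $f\ne0$ be a component of $q$. Suppose that $0<|B_n|\le1/8$, the case $|B_n|=0$ being trivial, and put $a=\int_{B_n^c}f^2$. By Markov's inequality, $f^2\le a/|B_n|$ outside a set of measure at most $2|B_n|$. Therefore

$$\int_{B_n}f^2\le|B_n|\sup f^2\le a\,e^{4C_1d_n|B_n|}.$$

With (4.8) this gives

$$\lambda_n\ge\tfrac12c_0n^{-4p}e^{-4C_1d_n|B_n|}.$$

By Lemma 4.3, $|B_n|=o_p(\theta^n)$, so $d_n|B_n|=o_p(n)$. Thus $\lambda_n/\theta^n\to\infty$ in probability. □

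**Proofs of the corollaries.** Under the conditions of Corollary 2.3, the law of large numbers in $D[0,1]$ (Rao, 1963) gives $\sup_t\|\hat K(t)-K(t)\|_{\rm op}\to0$ almost surely. So eventually $\lambda_n\ge c_0/2$, whatever the sieve.

For Corollary 2.4, partition $[0,1]$ into dyadic intervals of one fixed length at most $\Delta$. For large $n$, equations (2.1) split into one system for each interval, and each system has least eigenvalue at least $\lambda_n$. Theorem 2.2(b) involves only the covariates, so it still applies. On an interval with left endpoint $a$ the covariates are $\mathcal F_a$-measurable. The proof of Theorem 2.1 therefore applies to that interval's system, with $\mathcal F_a$ in place of $\mathcal F_0$. Adding the finitely many pieces gives (2.3) and tightness.

For Corollary 2.5, take $h(s)=e_jb_n^{-1}w((t-s)/b_n)$ in (4.6). By (4.2)–(4.4) and (4.7),

$$\langle h,\hat\alpha^{(n)}-\alpha\rangle=O_p(n^{-1/2}\|h\|)=O_p((nb_n)^{-1/2}).$$

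Taylor's formula gives $\langle h,\alpha\rangle-\alpha_j(t)=O(b_n^2)$. □

**Proof of Theorem 3.1.** The three examples share one construction. It depends on sample sizes $n_1<n_2<\cdots$ and integers $m_k$, which are chosen below. At stage $k$ we write $n=n_k$ and $d=d_{n_k}$. In every case $d\theta^n$ will be bounded away from 0.

Put $\epsilon_k=1/d$ and $\gamma_k=\kappa-6\epsilon_k^2$. Taking $n_1$ large keeps all the $\gamma_k$ in a compact subset of $(3p/(p+2),\infty)$. Let $\xi$ be given by Lemma 4.2 with $\gamma=\gamma_k$. Let $U$ be independent of $\xi$ and uniform on $[-\sqrt3,\sqrt3]^p$, and put

$$\zeta^{(k)}=(1-\epsilon_k^2)^{1/2}\xi+\epsilon_kU .$$

This vector has second moment matrix $I$, has a density, and is bounded uniformly in $k$. For unit $v$ we have $E(v'U)^4\le3$, so

$$E(v'\zeta^{(k)})^4\le\gamma_k+6\epsilon_k^2(1-\epsilon_k^2)+3\epsilon_k^4\le\kappa .$$

Divide $(2^{-k},2^{1-k}]$ into $m_k$ cells of length $\ell=2^{-k}/m_k$. On each cell let $Y$ equal a copy of $\zeta^{(k)}$, with all the copies independent, and set $Y(0)=Y(1)$. With $\alpha=0$ and independent Wiener noise this is an elementary model. For any sample of size at least $p$, the matrix $\hat K$ is almost surely positive definite on every cell. The Gram matrix is then invertible.

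Call a cell of stage $k$ *thin* if its variable $\xi_1$ vanishes in all $n$ replicates. On a thin cell $\hat K_{11}\le3/d^2$. Each cell is thin with probability $(1-1/\gamma_k)^n$, which is $\theta^n(1+o(1))$ because $n/d^2\to0$. Hence

$$P(\text{stage }k\text{ has no thin cell})\le\exp\{-m_k\theta^n(1+o(1))\}.\tag{4.9}$$

By (4.6), the conditional law of $\hat A_1^{(n)}(1)$ given the covariates is $N(0,\|e_1\|_*^2/n)$. We show that when there is a thin cell $J$, this variance exceeds a deterministic quantity tending to infinity. If $e_11_J\in V_n$, then (4.1) gives

$$\|e_1\|_*^2\ge\frac{\ell^2}{3\ell/d^2}=\frac{\ell d^2}3.\tag{4.10}$$

*(a)* Choose $\tau>0$ with $d_n\theta^n\ge\tau$ infinitely often, and put $m_k=\lfloor d/2\rfloor$. Take the $n_k$ among these sample sizes, increasing so fast that

$$d\ge k2^kn,\qquad \sum_{i\le k}(m_i+1)\le d .$$

For $k=1,2,\dots$ in turn, list the indicators of the cells of stage $k$, followed by the $k$th member of a dense sequence in $L^2[0,1]$. Apply the Gram–Schmidt procedure, discarding dependent terms. This gives a complete orthonormal system whose first $d$ members span every cell indicator of stage $k$.

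By (4.9), a thin cell exists with probability bounded away from 0. When it does, (4.10) gives $\|e_1\|_*^2/n\ge2k/3$.

*(b)* Choose $n_k$ with $d\theta^n\ge k2^{k+1}$. Let $m_k$ be the power of 2 satisfying

$$k\theta^{-n}\le m_k<2k\theta^{-n}.\tag{4.11}$$

By (4.9), a thin cell exists with probability tending to 1. The cells are dyadic intervals with $\ell\ge1/d$, so their indicators lie in the Walsh sieve. By (4.10), $\|e_1\|_*^2/n\ge d/(3n)\to\infty$.

*(c)* Choose $n_k$ with $d\theta^n\ge k^22^{k+1}n$, and define $m_k$ by (4.11). Again a thin cell $J$ exists with probability tending to 1. Since $n_k\ge k$,

$$d\ell\ge kn,\qquad \log(1/\ell)\le Cn.\tag{4.12}$$

Let $t_0$ be the midpoint of $J$, let $r=\lfloor(d-1)/2\rfloor$, and let $T_r$ be the Chebyshev polynomial. As in the extremal case of the Remez inequality, consider

$$f(t)=T_r\Big(\frac{\cos\pi(t-t_0)}{\cos(\pi\ell/2)}\Big)^2 .$$

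Since $T_r^2$ is even, $f$ is a trigonometric polynomial of period 1 and degree $r$. Thus $e_1f\in V_n$. Also $f\ge0$, and $f\le1$ outside $J$.

Put $x=\pi\ell/4\le\pi/8$. On the middle half of $J$, the argument of $T_r$ is at least

$$\frac{\cos x}{\cos2x}\ge1+x^2\ge\cosh x .$$

So $f\ge\cosh^2(rx)\ge e^{2rx}/4$ there. By (4.12), for large $k$,

$$a:=\int_0^1f\,dt\ge\frac\ell8e^{\pi r\ell/2}\ge e^n .$$

Every Fourier coefficient of $f$ has modulus at most $a$, so $f\le da$ and $\int f^2\le da^2$. Treating $J$ and its complement separately gives $\|e_1f\|_n^2\le C+3a^2/d$. By (4.1),

$$\|e_1\|_*^{-2}\le\frac C{a^2}+\frac3d\le Ce^{-2n}+\frac3d=o(1/n).\qquad□$$

**Proof of Theorem 3.2.** Start with $a_1=1/2$. Given $a_k$, choose $n_k>n_{k-1}$ with $L_{n_k}\ge k^2/a_k$, and let $m_k$ be the power of 2 given by (4.11) with $n=n_k$. Put

$$\ell_k=\frac{a_k}{m_k},\qquad a_{k+1}=\frac{\ell_k}4,\qquad \eta_k=\frac{\theta^{n_k}}{L_{n_k}}\le\frac12 .$$

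Divide $(a_k,2a_k]$ into $m_k$ cells of length $\ell_k$. Independently on each cell, let $Y^2=\eta_k$ with probability $\theta$, and $Y^2=\kappa-(\kappa-1)\eta_k$ otherwise, with $Y>0$. Outside all the cells put $Y=1$. Then $EY^2=1$ and $Y^2\le\kappa$, so (E3) holds and we obtain an elementary model.

For $n_k\le n<n_{k+1}$ take $d_n=1/\ell_k$. The eigenvalues of the Gram matrix are the averages of $\hat K$ over the dyadic intervals of length $\ell_k$. We have $Y^2\ge\eta_k$ on $(\ell_k,1]$ and $Y=1$ on $(\ell_k/2,\ell_k]$. Hence $\lambda_n\ge\eta_k\ge\theta^n/L_n$.

When $n=n_k$, with probability at least $1-e^{-k}$ some cell of stage $k$ has $\hat K=\eta_k$. Using its indicator in (4.1) gives $\|1\|_*^2\ge\ell_k/\eta_k\ge k/2$. Given the covariates, $\sqrt n\hat A^{(n)}(1)$ has the law $N(0,\|1\|_*^2)$, and the theorem follows. □

### Appendix to the proofs

**Proof of Lemma 4.1.** Fix $t$ and drop it from the notation. Then $EZZ'=I$ and $E(v'Z)^4\le\kappa$ for unit $v$. It suffices to treat large $n$. All constants below depend only on $p$ and $\kappa$.

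*(i)* Bounding the operator norm by the Frobenius norm gives $E\|S_n-I\|_{\rm op}^2\le E|Z|^4/n\le\kappa p^2/n$.

*(ii)* Let $L=4\sqrt{\kappa p}$. For unit $v$,

$$E[(v'Z)^21\{|Z|>L\}]\le\sqrt{\kappa p}/L=1/4 .$$

So the bounded matrices $Z_iZ_i'1\{|Z_i|\le L\}$ have mean at least $\frac34I$. Their average is at most $S_n$. Apply Hoeffding's inequality to each entry of this average.

*(iii)* Examine $Z_1,Z_2,\dots$ in order, and let $\mathcal S$ be the span of the vectors accepted so far. Accept $Z_i$ if $|Z_i|\le n$ and $\operatorname{dist}(Z_i,\mathcal S)\ge1/n$.

Suppose that $p$ vectors are accepted among the first $n$. They form a matrix $Q$ with $|\det Q|\ge n^{-p}$ and $\|Q\|_{\rm op}^2\le pn^2$. Since $S_n\ge QQ'/n$,

$$s_n\ge n^{-1}n^{-2p}(pn^2)^{1-p}>n^{-4p}$$

for large $n$. It remains to bound the probability that fewer than $p$ vectors are accepted.

We use $P(|Z|>n)\le p/n^2$ and the Paley–Zygmund inequality $P(R\ge a)\ge(ER-a)^2/ER^2$, valid for $R\ge0$ and $0\le a\le ER$.

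If $\mathcal S$ has codimension 1, take $R=(v'Z)^2$ with $v$ a unit normal to $\mathcal S$. The probability of rejection is then at most $\theta_n=\theta+(p+2)/n^2$, which is less than 1 for large $n$.

If $\mathcal S$ has codimension at least 2, let $R$ be the squared length of the projection of $Z$ onto a plane orthogonal to $\mathcal S$. Then $ER=2$. The average of $(v'Z)^4$ over the unit circle of that plane is $\frac38R^2$, so $ER^2\le8\kappa/3$. The probability of acceptance is therefore at least $3/(2\kappa)-o(1)$. For large $n$, the probability of rejection is at most $\theta'=1-5/(4\kappa)$. This is strictly smaller than $\theta$, which is why no power of $n$ appears in (iii).

Let $N_j$ be the number of trials after the $(j-1)$th acceptance, up to and including the $j$th. Conditionally on the past, for $j<p$,

$$E\theta_n^{-N_j}\le\sum_{l\ge1}\theta^{-l}(\theta')^{l-1}=\frac1{\theta-\theta'}=4\kappa .$$

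Also $P(N_p>l)\le\theta_n^l$ conditionally on the past, for every integer $l$. Hence

$$P(N_1+\dots+N_p>n)\le\theta_n^n\,E\theta_n^{-(N_1+\dots+N_{p-1})}\le(4\kappa)^{p-1}\theta_n^n\le C\theta^n.\qquad□$$

**Proof of Lemma 4.2.** Let $\sigma$ be a random sign. Independently, let $\Theta$ be uniform on the sphere of radius $\sqrt{p-1}$ in $\mathbb R^{p-1}$; this component is omitted when $p=1$. Put

$$\xi=\begin{cases}\big(\sigma\sqrt\gamma,\ \sqrt{\gamma/3}\,\Theta\big)&\text{with probability }1/\gamma,\\[4pt]\big(0,\ \sqrt{2\gamma/(3\gamma-3)}\,\Theta\big)&\text{with probability }1-1/\gamma.\end{cases}$$

Then $E\xi\xi'=I$, and the claims about boundedness and about $\xi_1$ are immediate. A unit linear form in $\Theta$ has second moment 1 and fourth moment $3(p-1)/(p+1)$. For a unit vector $v$, put $a=v_1^2$ and $b=1-a$. Direct calculation gives

$$E(v'\xi)^4=\gamma\Big[a^2+2ab+\frac{(p-1)(\gamma+3)}{3(p+1)(\gamma-1)}\,b^2\Big].$$

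The coefficient of $b^2$ is at most 1 because $\gamma>3p/(p+2)$. So the right side is at most $\gamma(a+b)^2=\gamma$. □
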